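# ECONOMIC LOT-SIZING ON A FINITE-STATE MACHINE: A DICHOTOMY FOR THE CONVEX HULL

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex hull of uncapacitated single-item lot-sizing with start-up costs is described by the $(l,S,T)$-inequalities, and also by a plant location formulation. We determine how far these results extend when the set-ups are governed by an arbitrary strongly connected finite-state machine. The hull is taken in the production and transition variables, and there is no backlogging.

Suppose that two copies of the machine, one productive and one not, cannot exchange roles without passing through a common state. Then an explicit generalization of the $(l,S,T)$-inequalities, with 0/1 production coefficients, describes the hull, and the plant location formulation is exact. For every other machine, each strictly decreasing sequence of positive rationals occurs among the production coefficients of a facet for suitable demands, and 0/1 demands already force exponentially large coefficients. For these machines, making the plant location formulation exact by adding variables that describe only the set-up schedule requires exponentially many of them. The two cases can be told apart in quadratic time.

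*Keywords:* Economic Lot-Sizing, Finite-State Machines, Polyhedral Description, Plant Location, Separation

*AMS subject classification:* 90B05, 90C57

## 1. Introduction

The economic lot-sizing problem has two classical exact linear formulations: the plant location model of Krarup and Bilde [7] and the $(l,S)$-inequalities of Barany, Van Roy and Wolsey [1]. Wolsey [13] began to carry both over to the model with start-up costs (ELSS). Van Hoesel, Wagelmans and Wolsey [5] completed this work. They proved that the $(l,S,T)$-inequalities describe the convex hull of ELSS, and deduced that a strengthened plant location formulation is exact.

A start-up cost is the simplest way in which a machine can remember its past. Real machines also have standby modes, hot and cold starts, and minimum up and down times. Convex hulls for such features are known when there is no inventory; see Lee, Leung and Margot [9], Rajan and Takriti [11], Brandenberg, Huber and Silbernagl [2], and Queyranne and Wolsey [10]. The question is which of them can be combined with lot-sizing without losing the structure found in [5].

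We answer this for all strongly connected finite-state machines. The answer depends on one configuration of two disjoint paths, which we call a crossing. Without a crossing, the $(S,\tau)$-inequalities of Section 2 give the hull in the production and transition variables (Section 3). This covers, for example, any number of standby levels. The proof shows that a fractional schedule behaves like a sorting network, and then uses an argument in the spirit of de Bruijn [3] and the zero-one principle (Knuth [6]).

With a crossing, the production coefficients of the facets become arbitrary (Section 4). The same happens in the ordinary production and set-up variables for minimum up or down times of at least two periods, and for maximum up times. Coefficients other than 0 and 1 are known to arise from backlogging (Küçükyavuz and Pochet [8]). Here they are caused by the machine alone.

Section 5 shows that the plant location formulation is exact for all horizons and demands precisely when there is no crossing. If there is one, no remodelling of the set-ups with subexponentially many additional variables restores exactness. This is a statement about set-up variables, not about extended formulations in general. Every machine has a compact dynamic programming formulation in the style of Eppen and Martin [4], whose variables also record the period that supplies the current demand.

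Section 6 treats separation. The $(S,\tau)$-inequalities are closely related to the dicut collection inequalities of Rardin and Wolsey [12], and the maximum flow method used to separate them follows their approach to ELSS.

## 2. Formulation of ELSM; the $(S,\tau)$-inequalities

There are $n$ periods with rational demands $d_t\ge 0$. We write $d_{ij}=\sum_{t=i}^j d_t$, which is zero if $i>j$. Further, $[t]=\{1,\dots,t\}$ and $x(S)=\sum_{i\in S}x_i$.

A *machine* is a finite strongly connected digraph with at least one arc. Loops and parallel arcs are allowed. Its nodes are called states. One state $q_0$ is initial, and some states are *productive*.

Expanding the machine over time gives a network $(V,A)$ with layers $V_0=\{s\},V_1,\dots,V_n$. Layer $V_i$ contains a copy of each state reachable from $q_0$ in exactly $i$ steps. A *schedule* is a path $\pi$ from $s$ to $V_n$. Its arc incidence vector is $f(\pi)$, and $Y(\pi)$ is the set of periods in which it visits a productive node. The convex hull $\Pi$ of the vectors $f(\pi)$ is the polytope of unit flows from $s$ to $V_n$.

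After absorbing the holding costs into the production costs, the lot-sizing problem on the machine is

$$\text{(ELSM)}\qquad \min\ \sum_{i=1}^n c_ix_i+\sum_{a\in A}\kappa_af_a$$

subject to

$$x([n])=d_{1n},\qquad x\ge0, \tag{2.1}$$

$$x([t])\ge d_{1t}\qquad(t=1,\dots,n), \tag{2.2}$$

$$f=f(\pi)\ \text{ and }\ x_i=0\ \ (i\notin Y(\pi))\quad\text{for some schedule }\pi. \tag{2.3}$$

A feasible pair $(x,f)$ is a *plan*, and $P$ denotes the convex hull of the plans. Operations between two real periods can be modelled by auxiliary periods with no demand and no productive state.

**Definition.** A *crossing* consists of two node-disjoint paths from a layer $V_i$ to a later layer $V_j$, where $i\ge1$. The first leads from a productive node to an unproductive one, and the second from an unproductive node to a productive one. A machine has a crossing if its network has one for some $n$.

**Example 1 (start-ups).** The real periods have the states *on* (productive) and *off*. They alternate with auxiliary periods having the states *idle* (initial) and *ready*. The arcs are

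$$\text{idle}\to\text{off},\quad \text{off}\to\text{idle},\quad \text{idle}\to\text{on},\quad \text{on}\to\text{idle},\quad \text{on}\to\text{ready},\quad \text{ready}\to\text{on}.$$

Let $y_i$ be the flow through *on* and $z_i$ the flow on idle $\to$ on. This is ELSS with the additional condition $z_i\le y_i$. Two disjoint paths at (on, off) must continue to (ready, idle) and then to (on, off). So there is no crossing.

**Example 2 (standby levels).** The machine is at one of the levels $0,\dots,L$. It is productive in a real period if its level is at least a given threshold. Between real periods there are $L$ steps in which the level may fall by one, followed by $L$ steps in which it may rise by one. Disjoint paths keep their vertical order, so there is no crossing.

With threshold $L$, suitable arc costs make an idle spell of $u\ge1$ periods cost $\min_k(g_k+r_ku)$, for any $0\le g_1\le\dots\le g_L$ and $r_1\ge\dots\ge r_L\ge0$. This models concave piecewise linear start-up costs that depend on the down time.

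**Example 3 (exact start-up indicators).** Take the two states *on* and *off* with all four arcs. This is ELSS with $z_i=y_i(1-y_{i-1})$. The arcs on $\to$ off and off $\to$ on form a crossing. Thus it matters for the hull that the model of [5] permits unnecessary start-ups.

We now define the inequalities. Take $S\subseteq[n]$ and a labelling $\tau:V\to[n+1]$ such that $\tau(v)\le i$ for every productive node $v\in V_i$ with $i\in S$. The *$(S,\tau)$-inequality* is

$$x(S)\ \le\ d_{\tau(s),n}+\sum_{a=(u,v)\in A}d_{\tau(v),\,\tau(u)-1}\,f_a. \tag{2.4}$$

The $(l,S,T)$-inequality of [5] is a special case. In Example 1, number only the real periods and use the set $S\cup\{l+1,\dots,n\}$. For $i\in T$, give label $i$ to *on* in period $i$. For $i\in S\setminus T$ with predecessor $p(i)$ in $S$, give label $i$ to *on* in the periods $p(i)+1,\dots,i$ and to the *ready* nodes just before them. Label all other nodes $l+1$, and subtract (2.4) from the equation in (2.1).

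**Lemma 2.1.** *Every plan satisfies (2.4).*

*Proof.* The right-hand side is nonnegative, so assume $x(S)>0$. Let $i$ be the first period of $S$ with $x_i>0$, and let $w\in V_i$ be the node on the schedule. By (2.1) and (2.2), $x(S)\le d_{in}$.

Put $\lambda_v=d_{\tau(v),n}$. The coefficient of $(u,v)$ is $\max\{\lambda_v-\lambda_u,0\}$. Summing along the schedule from $s$ to $w$ shows that the right-hand side is at least $\lambda_w\ge d_{in}$. □

Fix $f\in\Pi$. For $U\subseteq V$, let $\operatorname{cap}(U)$ be the flow on the arcs entering $U$, plus 1 if $s\in U$. For $R\subseteq[n]$, let $h(R)$ be the minimum of $\operatorname{cap}(U)$ over the sets $U$ containing all productive nodes of the layers in $R$. By the max-flow min-cut theorem, $h(R)$ is the largest amount that can be sent from $s$ to these nodes within the capacities $f$.

**Lemma 2.2.** *For given $f\in\Pi$ and $S$, the smallest right-hand side of (2.4) is $\sum_t d_t\,h(S\cap[t])$.*

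*Proof.* With $U_t=\{v:\tau(v)\le t\}$, the right-hand side equals $\sum_td_t\operatorname{cap}(U_t)$. The admissible labellings correspond to the chains $U_1\subseteq\dots\subseteq U_n$ in which $U_t$ is feasible for $h(S\cap[t])$. It therefore suffices to find a chain of minimizers.

Choose each $U_t$ to be an inclusionwise minimal minimizer. The set $U_t\cap U_{t+1}$ is feasible for $t$, and $U_t\cup U_{t+1}$ is feasible for $t+1$. Since $\operatorname{cap}$ is submodular, both are minimizers. Hence $U_t\subseteq U_{t+1}$. □

## 3. The convex hull for machines without a crossing

**Theorem 3.1.** *If there is no crossing, then $P$ is described by $f\in\Pi$, (2.1) and the $(S,\tau)$-inequalities.*

The proof uses only the layered network, so it also applies to machines that vary over time. We shall decompose a flow into schedules in a way that is best for all demands simultaneously.

Let $f\in\Pi$ be rational, and write $Nf$ as a sum of $N$ schedules. We call these *tracks* and number them $1,\dots,N$. They define a *word*, that is, a sequence of events. For $t=1,\dots,n$ in turn we list:

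- a *production event* $\mathrm{Pr}_t(B)$, where $B$ is the set of tracks that are productive in period $t$;
- for each node of $V_t$ that is used, an *exchange* $\mathrm{Ex}(B)$, where $B$ is the set of tracks through that node.

A *run* of a word starts with one token on each track. At $\mathrm{Ex}(B)$ the tokens on $B$ *meet* and may be permuted arbitrarily. At $\mathrm{Pr}_t(B)$ each token on $B$ adds $t$ to its *record*. The *outcome* of the run is the multiset of the $N$ records. Two words are *equivalent* if they have the same possible outcomes.

The outcomes of our word are exactly the multisets $\{Y(\pi_1),\dots,Y(\pi_N)\}$ with $\sum_jf(\pi_j)=Nf$. Indeed, the tokens of a run trace such a decomposition. Conversely, a decomposition gives a run if, on each arc, we match the schedules using it with the tracks using it.

Call a word *straight* if each exchange acts on an interval of $[N]$ and each production event acts on an initial segment.

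**Lemma 3.2.** *If there is no crossing, the word is equivalent to a straight word with the same order of periods.*

*Proof.* Say that track $a$ *dominates* track $b$ in a word $w$ if the following holds in every run of $w$. Until the tokens starting on $a$ and $b$ first meet, each period recorded by the second token is also recorded by the first. For a partition $\mathcal B$ of $[N]$ into intervals, called blocks, let $X(\mathcal B)$ consist of one exchange on each block.

We process the events in order, maintaining a word $u\,X(\mathcal B)\,w$. Here $u$ is straight and $w$ is the unprocessed part of the original word, with its tracks renumbered. We keep two properties:

i) $u\,X(\mathcal B)\,w$ is equivalent to the original word.

ii) If $a<b$ lie in different blocks, then $a$ dominates $b$ in $w$.

Initially $u$ is empty and there is one block. Renumbering the tracks of $w$ within the blocks preserves both properties, because $X(\mathcal B)$ absorbs the permutation.

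*Case 1: $w=\mathrm{Pr}_t(B)\,w'$.*

By ii), no track outside $B$ lies in an earlier block than a track of $B$. After renumbering within blocks, $B$ is therefore an initial segment. Let $\mathcal B'$ arise from $\mathcal B$ by splitting at the end of $B$, and pass to

$$\bigl(u\,X(\mathcal B)\,\mathrm{Pr}_t(B)\bigr)\,X(\mathcal B')\,w'.$$

The new exchanges commute with $\mathrm{Pr}_t(B)$ and are absorbed by $X(\mathcal B)$. So i) holds.

Property ii) is inherited for tracks in different old blocks. It remains to consider $a\in B$ and $b\notin B$. If $a$ did not dominate $b$ in $w'$, their tokens could travel without meeting to a later period in which only the token from $b$ is productive. Their paths would form a crossing.

In the remaining cases $w=\mathrm{Ex}(B)\,w'$. We use the following observation.

(∗) Domination between two tracks outside $B$ passes from $w$ to $w'$. If $a\notin B$ dominates some track of $B$ in $w$, then it dominates every track of $B$ in $w'$. The same holds with "is dominated by" in place of "dominates".

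To see this, take a run of $w'$ violating the conclusion and precede it by a suitable permutation of $B$. The two tokens do not meet at $\mathrm{Ex}(B)$, since one of them is outside $B$. The resulting run of $w$ violates the hypothesis.

*Case 2: $B$ lies in one block.*

Delete $\mathrm{Ex}(B)$. It is absorbed by $X(\mathcal B)$, and ii) follows from (∗).

*Case 3: $B$ meets at least two blocks.*

Let $C$ be the first of these blocks and $C'$ the last. Renumber so that $B\cap C$ is at the end of $C$ and $B\cap C'$ is at the beginning of $C'$. Let $I$ be the smallest interval containing $B$. Every track of $I\setminus B$ then lies in a block strictly between $C$ and $C'$. Let $\mathcal B'$ consist of $I$ and the nonempty sets $D\setminus I$ for $D\in\mathcal B$, and pass to

$$\bigl(u\,X(\mathcal B)\bigr)\,X(\mathcal B')\,w'.$$

Consider a track $a\notin B$. By ii) and (∗), if $a$ lies in a block before $C'$, it dominates all of $B$ in $w'$. If it lies in a block after $C$, it is dominated by all of $B$ in $w'$. Two tracks outside $B$ that lie in different new blocks also lie in different old blocks. This proves ii).

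For i), we first show that $\mathrm{Ex}(B)$ can be replaced by $\mathrm{Ex}(I)$. Suppose $I\ne B$, and take $a\in I\setminus B$ and $b\in B$. These tracks dominate each other in $w'$. In any run of $w'$, their tokens therefore have equal records until they first meet. Interchanging their continuations at that meeting interchanges their final records and affects no other token. If they never meet, their records are equal.

Hence the set of possible lists of records of $w'$, indexed by starting track, is invariant under the transposition $(a\ b)$. These transpositions generate all permutations of $I$, which justifies the replacement. The other exchanges of $X(\mathcal B')$ are disjoint from $I$ and are absorbed by $X(\mathcal B)$. So i) holds.

When $w$ is empty, the maintained word is straight. □

For $c\in\mathbb R^n$, put $S_\theta=\{i:c_i\le\theta\}$.

**Lemma 3.3.** *Suppose there is no crossing. For every $c$ there are schedules $\pi_1,\dots,\pi_N$ with $\sum_jf(\pi_j)=Nf$ such that, for all $\theta$ and $t$, at least $N\,h(S_\theta\cap[t])$ of the sets $Y(\pi_j)$ meet $S_\theta\cap[t]$.*

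*Proof.* Use the straight word of Lemma 3.2. The *price* of a token is the smallest $c_i$ in its current record, or $\infty$ if the record is empty. In the *sorted run*, each exchange arranges its tokens by decreasing price, with the highest price on the lowest-numbered track. Take a decomposition of $Nf$ with the outcome of this run.

Fix $\theta$. Let $T_k$ be the number of tokens of price above $\theta$ on the tracks $k,\dots,N$ in the sorted run, with $T_{N+1}=0$. Define $T'_k$ likewise for any other run. We claim that $T_k\le T'_k$ for all $k$ at all times.

Initially the numbers agree. A production event with $c_t>\theta$ does not change them. A production event on $\{1,\dots,b\}$ with $c_t\le\theta$ replaces $T_k$ by $T_{\max\{k,b+1\}}$, and acts in the same way on $T'$. An exchange on $\{a,\dots,b\}$ affects only the indices $a<k\le b$. In the sorted run the new value is

$$\max\{T_{b+1},\ T_a-(k-a)\}.$$

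In the other run it is at least the same expression in $T'$. This proves the claim.

Taking $k=1$ after period $t$ shows that no decomposition of $Nf$ has more schedules meeting $R=S_\theta\cap[t]$ than ours.

Finally, some decomposition has at least $N\,h(R)$ such schedules. An integral maximum flow gives $N\,h(R)$ paths from $s$ to productive nodes of the layers in $R$, within the capacities $Nf$. Send $N$ tokens from $s$, and let $N\,h(R)$ of them follow these paths to their ends. At each node, the tokens without a prescribed next arc fill the remaining outgoing capacity. This is possible by flow conservation. □

*Proof of Theorem 3.1.* Let $Q$ be the rational polytope defined by the constraints in the theorem. By Lemma 2.1, $P\subseteq Q$. Let $(x,f)$ be a vertex of $Q$, and choose an objective $cx+\kappa f$ that is minimized over $Q$ only at this vertex. By (2.1) we may add a constant to all $c_i$, so assume $c\ge0$.

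Take the schedules of Lemma 3.3, and let

$$b_{jt}=\min\{c_i:i\in Y(\pi_j)\cap[t]\},$$

with $\min\emptyset=\infty$. Lemmas 2.2 and 3.3 give

$$
\begin{aligned}
cx&=\int_0^\infty\bigl(d_{1n}-x(S_\theta)\bigr)\,d\theta\\
&\ge\sum_{t:\,d_t>0}d_t\int_0^\infty\bigl(1-h(S_\theta\cap[t])\bigr)\,d\theta
\ \ge\ \frac1N\sum_{j=1}^N\ \sum_{t:\,d_t>0}d_t\,b_{jt}.
\end{aligned}
$$

In particular, $b_{jt}$ is finite whenever $d_t>0$. Each $\pi_j$ thus yields a plan in which demand $t$ is produced at unit cost $b_{jt}$. The average of these plans is a point $(x',f)\in P$ with $cx'\le cx$. By uniqueness of the minimizer, $x'=x$. Hence $Q\subseteq P$. □

## 4. The convex hull for machines with a crossing

The negative results apply to other choices of set-up variables as well. A *set-up system* is a finite set of schedules $\pi$, each with a set $Y(\pi)\subseteq[n]$ and a vector $f(\pi)$ of set-up variables. We define $\Pi$ as the convex hull of these vectors, and define plans and $P$ by (2.1)–(2.3).

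**Definition.** A set-up system has *$K+1$ independent choices* if there are periods

$$e_0<\ell_0<e_1<\ell_1<\dots<e_K<\ell_K$$

and a face $\Phi$ of $\Pi$ with the following properties.

- The schedules with $f(\pi)\in\Phi$ are indexed by $\sigma=(\sigma_0,\dots,\sigma_K)\in\{0,1\}^{K+1}$, and $f$ is the restriction of an injective affine map of $\sigma$.
- For these schedules, $e_k\in Y$ if and only if $\sigma_k=0$, and $\ell_k\in Y$ if and only if $\sigma_k=1$.

Thus $\Phi$ is a cube, and each coordinate chooses between an early and a late production opportunity.

**Lemma 4.1.** *For a machine with a crossing there is a constant $m$ such that there are $K+1$ independent choices whenever $n\ge m(K+1)$.*

*Proof.* Take a crossing between the layers $i<j$. Extend its two paths backwards to $s$. By strong connectivity, extend them forwards to closed walks $W$ and $W'$ at $q_0$. The closed walks $WW'$ and $W'W$ have the same length $m$.

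Make the second walk follow the first up to their last common node before layer $i$, and again from their first common node after layer $j$. The two walks now separate once and rejoin once. Only the first is productive in period $i$, and only the second in period $j$.

Concatenate $K+1$ copies of this pair, followed by any fixed walk up to period $n$. Let $\Phi$ be the face on which all other arcs have flow zero. □

Independent choices also arise from local restrictions on the set-up sequence. A *local rule* is a nonempty finite list of forbidden 0/1 words, each containing a 1. A finite set $Y\subseteq\mathbb Z$ is *admissible* if its two-sided indicator sequence contains no forbidden word. The associated set-up system consists of the admissible subsets of $[n]$, with their incidence vectors $y$ as set-up variables. Minimum up or down times of at least two periods are local rules, and so are maximum up times.

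**Lemma 4.2.** *The conclusion of Lemma 4.1 holds for every local rule that admits a nonempty finite set.*

*Proof.* The admissible sets are not closed under both union and intersection. Otherwise, intersecting a nonempty admissible set $Y$ with its translate by $\max Y-\min Y$ would give an admissible singleton. Translations and unions would then make every finite set admissible, although some word is forbidden.

Choose $n_0$ such that closure already fails within $[n_0]$, and let $\Pi_0$ be the set-up polytope for this horizon. We claim that some edge of $\Pi_0$ joins two incomparable sets.

Suppose not, and take admissible $Y,Y'\subseteq[n_0]$. Consider the face obtained by fixing the coordinates on which they agree. Let $Z$ be a vertex of this face of largest cardinality. All its neighbours in the face are subsets of $Z$. Since the face lies in the cone at $Z$ spanned by its edges, all its vertices are subsets of $Z$. Hence $Z=Y\cup Y'$. Symmetrically, a vertex of smallest cardinality is $Y\cap Y'$. This contradicts the choice of $n_0$.

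Name the ends of such an edge $Y_0$ and $Y_1$, so that there are $e\in Y_0\setminus Y_1$ and $\ell\in Y_1\setminus Y_0$ with $e<\ell$. Take $K+1$ windows of length $n_0$, separated by gaps as long as the longest forbidden word. The face on which $y=0$ outside the windows is $\Pi_0^{K+1}$. The product of the $K+1$ copies of the edge is the required face $\Phi$. □

By (2.1), adding a constant to all production coefficients of an inequality, and adjusting its right-hand side, does not change its meaning. The next theorem is therefore stated for differences.

**Theorem 4.3.** *Suppose a set-up system has $K+1\ge2$ independent choices, and let $p_0>p_1>\dots>p_K>0$ be rational. Then there are demands for which $P$ has a facet with the following property. Every inequality $cx+\kappa f\ge\gamma$ defining it satisfies*

$$c_{e_k}-c_{\ell_0}=\mu\,p_k\qquad(k=0,\dots,K)$$

*for some $\mu>0$. For $p_k=2^{K-k}$, all demands are 0 or 1.*

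*Proof.* Define positive numbers $\delta_1,\dots,\delta_{K+1}$ by $\delta_1=1$ and

$$\delta_k\,p_{k-1}=(\delta_k+\delta_{k+1})\,p_k\qquad(k=1,\dots,K). \tag{4.1}$$

Place demand $\delta_k$ in period $e_k$ for $1\le k\le K$, demand $\delta_{K+1}$ in period $\ell_K$, and no demand elsewhere. If $p_k=2^{K-k}$, every $\delta_k$ equals 1.

Let $F$ be the face of $P$ on which $f\in\Phi$ and production takes place only in the periods $e_k$ and $\ell_k$. On $F$, the coordinate $\sigma_0$ is an affine function of $f$. We claim that $F$ satisfies

$$\sum_{k=0}^Kp_k\,x_{e_k}\ \ge\ p_0(1-\sigma_0). \tag{4.2}$$

This is clear for a plan with $\sigma_0=1$. Otherwise let $k$ be the first index with $\sigma_k=1$, taking $k=K+1$ if there is none. For $j<k$, each unit of $\delta_j$ contributes at least $p_j$ to the left-hand side. Each unit of $\delta_k$ contributes at least $p_{k-1}$. By (4.1),

$$\sum_{j=1}^{k-1}\delta_jp_j+\delta_kp_{k-1}=\delta_1p_0=p_0,$$

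which proves (4.2).

Let $\Psi$ be the face of $F$ on which (4.2) is tight. It contains the following plans.

i) All plans in $F$ with $\sigma_0=1$ that produce only in late periods $\ell_k$.

ii) The plans $A_1,\dots,A_{K+1}$. In $A_k$, the choice $\sigma_k$ is 1 and all other choices are 0; for $k=K+1$ all choices are 0. Demand $\delta_j$ is produced in $e_j$ for $j<k$, demand $\delta_k$ in $e_{k-1}$, and any later demand in $\ell_k$.

The plan $Z$ with $\sigma=0$ that produces everything in $e_0$ is not in $\Psi$. Since $\Psi$ is a face of $P$, some facet of $P$ contains $\Psi$ but not $Z$. Let $cx+\kappa f\ge\gamma$ define this facet, normalized by (2.1) so that $c_{\ell_0}=0$.

Consider the plans in i) that produce everything in $\ell_0$. They show that $\kappa f$ is independent of $\sigma_1,\dots,\sigma_K$ when $\sigma_0=1$. Since $f$ is affine in $\sigma$, this also holds when $\sigma_0=0$. Next take $\sigma=(1,\dots,1)$ and move the production of $\delta_{K+1}$ from $\ell_0$ to $\ell_k$. Both plans are tight, so $c_{\ell_k}=0$.

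Comparing $A_k$ with $A_{k+1}$ now gives

$$\delta_k\,c_{e_{k-1}}=(\delta_k+\delta_{k+1})\,c_{e_k}.$$

By (4.1), $c_{e_k}=\mu p_k$ for a common $\mu$. Comparing $Z$ with $A_{K+1}$ shows that the slack of $Z$ is $\mu p_0(\delta_2+\dots+\delta_{K+1})$. This slack is positive, so $\mu>0$. □

In particular, for a machine with a crossing or a local rule as in Lemma 4.2, there are 0/1 demands for which every description of $P$ with integer production coefficients contains one of absolute value $2^{\Omega(n)}$.

## 5. The Plant Location Reformulation

We return to an arbitrary machine and treat each demand as a separate commodity. For $v\in V_i$, let $w^t_v$ be the part of $d_t$ produced at $v$. It is fixed at zero unless $v$ is productive and $1\le i\le t$. A flow $g^t$ certifies that the machine reaches these nodes. Write $A^+(v)$ and $A^-(v)$ for the arcs leaving and entering $v$. The formulation is

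$$
\text{(PL)}\qquad
\begin{aligned}
&g^t(A^+(s))=d_t &&(t\in[n]),\\
&g^t(A^-(v))-g^t(A^+(v))=w^t_v\ge0 &&(t\in[n],\ v\ne s),\\
&0\le g^t\le d_t f &&(t\in[n]),\\
&x_i=\textstyle\sum_t\sum_{v\in V_i}w^t_v &&(i\in[n]),\\
&f\in\Pi .
\end{aligned}
$$

For a fixed machine it has $O(n^2)$ variables and constraints.

**Lemma 5.1.** *For every machine, the projection of (PL) onto $(x,f)$ is described by $f\in\Pi$, (2.1) and (2.4).*

*Proof.* The first two conditions are necessary, so let $(x,f)$ satisfy them. Build an auxiliary network as follows.

- For each $t$, take a copy of $(V,A)$ with capacities $d_tf$. Join a common source to its node $s$ by an arc of capacity $d_t$.
- For each period $i$, add a collector node, joined to a common sink by an arc of capacity $x_i$.
- For $i\le t$, join the productive nodes of layer $i$ in copy $t$ to collector $i$ by arcs of infinite capacity.

The point extends to a solution of (PL) exactly when this network has a flow of value $d_{1n}$. Among the cuts whose sink side contains precisely the collectors in $S$, the smallest capacity is

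$$x([n]\setminus S)+\sum_td_t\,h(S\cap[t]). \tag{5.1}$$

By Lemma 2.2, this is at least $d_{1n}$ if and only if all inequalities (2.4) for $S$ hold. □

So (PL) is exact if there is no crossing. If there is one, we might hope to repair the formulation by describing the set-ups in more detail, for instance with indicators of longer patterns or with products of variables.

An *extension* of a set-up system replaces each schedule $\pi$ by one or more copies. Each copy has the set $Y(\pi)$ and a vector $(f(\pi),z)$, where $z$ is arbitrary. We again denote the full vector by $f$.

For any set-up system, let $P_t$ be the hull for a single unit of demand in period $t$. Its *plant location relaxation* is

$$P^{\rm PL}=\Bigl\{\Bigl(\sum_{t:\,d_t>0}d_tx^t,\ f\Bigr):\ f\in\Pi,\ (x^t,f)\in P_t\text{ whenever }d_t>0\Bigr\}.$$

Here every commodity is convexified exactly, and the commodities share all set-up variables. We have $P\subseteq P^{\rm PL}$. For a machine, $P^{\rm PL}$ is contained in the projection of (PL).

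**Theorem 5.2.** *Suppose a set-up system has $K+1$ independent choices. Consider any extension with $M$ set-up variables in total, where $M+1<2^K$. For this extension:*

*a) $P^{\rm PL}\ne P$ for every demand vector that is zero before $e_1$ and positive in $e_1,\ell_1,\dots,e_K,\ell_K$.*

*b) For every rational $r>1$ there are demands, an index $k$ and a facet of $P$ such that every inequality $c'x+\kappa f\ge\gamma$ defining this facet satisfies*

$$c'_{e_0}-c'_{\ell_k}=r\,(c'_{e_k}-c'_{\ell_k})>0.$$

*Proof.* Let $\Omega$ consist of the copies of the schedules in $\Phi$ with $\sigma_0=0$. They are exactly the schedules in a face $\Phi'$ of the extended set-up polytope. Call a function on $\Omega$ *affine* if it is an affine function of $f$. These functions form a space of dimension at most $M+1$.

For a binary word $\alpha$ of length at most $K$, let $\chi_\alpha$ indicate that $(\sigma_1,\sigma_2,\dots)$ begins with $\alpha$. The $2^K$ functions with $|\alpha|=K$ are linearly independent, so they are not all affine. The function of the empty word is affine, and $\chi_\alpha=\chi_{\alpha0}+\chi_{\alpha1}$. Hence there is a word $\alpha$, of length $k-1$ say, such that

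$$\chi_\alpha\text{ is affine, but }\chi_{\alpha0}\text{ is not.} \tag{5.2}$$

For $1\le j<k$, put $\ell_j$ into a set $S$ if $\alpha_j=0$, and put $e_j$ into $S$ otherwise. A schedule of $\Omega$ can produce in $S$ exactly when $\chi_\alpha=0$.

Let $r>1$. Allow production only in $T=S\cup\{e_0,e_k,\ell_k\}$, with costs $c_{e_0}=r$, $c_{e_k}=1$ and zero elsewhere. For $\pi\in\Omega$ and $t\ge e_0$, let $b_t(\pi)$ be the smallest cost in $Y(\pi)\cap T\cap[t]$. It is finite because $e_0\in Y(\pi)$. We have

$$b_{e_k}=\chi_{\alpha0}+r\chi_{\alpha1},\qquad b_{\ell_k}=\chi_{\alpha0},\qquad b_{e_k}+(r-1)b_{\ell_k}=r\chi_\alpha. \tag{5.3}$$

a) For $f\in\Phi'$, let $\hat b_t(f)$ be the smallest average of $b_t$ over all ways of writing $f$ as a convex combination of schedules. This function is convex. It agrees with $b_t$ at each schedule of $\Omega$, because the original set-up variables of that schedule form a vertex of the cube and so fix $\sigma$ in every such combination.

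For each $f\in\Phi'$, the relaxation $P^{\rm PL}$ contains a point $(x,f)$ with $x$ supported on $T$ and $cx=\sum_td_t\hat b_t(f)$. Suppose $P^{\rm PL}=P$. Then this point is a convex combination of plans whose schedules lie in $\Omega$ and whose production lies in $T$. That single combination must attain $\hat b_t(f)$ for every $t$ with $d_t>0$. By (5.3),

$$\hat b_{e_k}+(r-1)\hat b_{\ell_k}$$

equals the affine function $r\chi_\alpha$ throughout $\Phi'$. Two convex functions with an affine sum are both affine. Thus $b_{\ell_k}=\chi_{\alpha0}$ is affine, contradicting (5.2).

b) Place demand 1 in $e_k$ and demand $r-1$ in $\ell_k$. Consider the face of $P$ on which $f\in\Phi'$ and $x$ is supported on $T$. By (5.2) and (5.3), $cx\ge r\chi_\alpha$ is a valid linear inequality for this face, and every schedule of $\Omega$ has a tight plan. Let $\Psi$ be the face on which it is tight.

Take a schedule with $\chi_{\alpha0}=1$, and let $Z$ be its plan producing everything in $e_0$. Since $Z\notin\Psi$, some facet contains $\Psi$ but not $Z$. Let $c'x+\kappa f\ge\gamma$ define it, normalized so that $c'_{\ell_k}=0$.

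For $i\in S$, some schedule of $\Omega$ can produce in both $i$ and $\ell_k$. Moving the second demand between these periods keeps a tight plan tight, so $c'_i=0$. The value of $c'x$ on the tight plans is therefore

$$r\,c'_{e_k}\chi_{\alpha0}+c'_{e_0}\chi_{\alpha1}.$$

It equals $\gamma-\kappa f$, so it is affine. By (5.2), $c'_{e_0}=r\,c'_{e_k}$. The slack of $Z$ is $r(c'_{e_0}-c'_{e_k})>0$, so these coefficients are positive. □

We can now state the dichotomy.

**Theorem 5.3.** *For a machine, the following are equivalent.*

1. *It has no crossing.*
2. *For all horizons and demands, $P$ is described by $f\in\Pi$, (2.1) and the $(S,\tau)$-inequalities.*
3. *For all horizons and demands, the projection of (PL) is $P$.*
4. *For all horizons and 0/1 demands, $P$ has a description whose production coefficients are integers of absolute value at most $2^{o(n)}$.*
5. *For all horizons and 0/1 demands, some extension with at most $2^{o(n)}$ set-up variables satisfies $P^{\rm PL}=P$.*

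*Proof.* Statement 1 implies 2 by Theorem 3.1, and 2 is equivalent to 3 by Lemma 5.1. Statement 2 implies 4. Statement 3 implies 5, without adding any variables.

If there is a crossing, Lemma 4.1 gives $\lfloor n/m\rfloor$ independent choices. Then 4 fails by Theorem 4.3, and 5 fails by Theorem 5.2 a). □

By Lemma 4.2, statements 4 and 5 also fail for every local rule that admits a nonempty finite set.

## 6. Separation and recognition

Let $(x,f)$ satisfy $f\in\Pi$ and (2.1). Compute a minimum cut in the auxiliary network of Lemma 5.1. If its capacity is $d_{1n}$, all $(S,\tau)$-inequalities hold.

Otherwise, let $S$ be the set of collectors on its sink side. Compute the minimal cuts $U_1\subseteq\dots\subseteq U_n$ of Lemma 2.2, and set $\tau(v)=\min\{t:v\in U_t\}$, with $\tau(v)=n+1$ if there is no such $t$. By (5.1), this gives a most violated $(S,\tau)$-inequality. For a fixed machine, the work is one maximum flow computation on $O(n^2)$ nodes and arcs, and $n$ such computations on $O(n)$ nodes and arcs. If there is no crossing, this solves the separation problem for $P$.

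To test for a crossing, form the digraph on ordered pairs of states in which both components take one step. First find the pairs reachable from $(q_0,q_0)$ whose first state is productive and whose second is not. Then delete all pairs $(q,q)$, and search from the pairs found for one in which the roles are reversed. The machine has a crossing exactly when this search succeeds. Both searches take time quadratic in the number of arcs of the machine, independently of the horizon.

## References

[1] Barany, I., T.J. Van Roy and L.A. Wolsey (1984), "Uncapacitated lot-sizing: the convex hull of solutions", *Mathematical Programming Study* 22, pp. 32–43.

[2] Brandenberg, R., M. Huber and M. Silbernagl (2015), "The summed start-up costs in a unit commitment problem", arXiv:1503.01281.

[3] de Bruijn, N.G. (1974), "Sorting by means of swappings", *Discrete Mathematics* 9, pp. 333–339.

[4] Eppen, G.D. and R.K. Martin (1987), "Solving multi-item capacitated lot-sizing problems using variable redefinition", *Operations Research* 35, pp. 832–848.

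[5] van Hoesel, C.P.M., A.P.M. Wagelmans and L.A. Wolsey (1991), "Economic lot-sizing with start-up costs: the convex hull", Working Paper OR 241-91, Operations Research Center, MIT.

[6] Knuth, D.E. (1973), *The Art of Computer Programming, Vol. 3: Sorting and Searching*, Addison-Wesley, Section 5.3.4.

[7] Krarup, J. and O. Bilde (1977), "Plant location, set covering and economic lot size: an O(mn)-algorithm for structured problems", *International Series of Numerical Mathematics* 36, Birkhäuser, pp. 155–180.

[8] Küçükyavuz, S. and Y. Pochet (2009), "Uncapacitated lot sizing with backlogging: the convex hull", *Mathematical Programming* 118, pp. 151–175.

[9] Lee, J., J. Leung and F. Margot (2004), "Min-up/min-down polytopes", *Discrete Optimization* 1, pp. 77–85.

[10] Queyranne, M. and L.A. Wolsey (2017), "Tight MIP formulations for bounded up/down times and interval-dependent start-ups", *Mathematical Programming* 164, pp. 129–155.

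[11] Rajan, D. and S. Takriti (2005), "Minimum up/down polytopes of the unit commitment problem with start-up costs", IBM Research Report RC23628.

[12] Rardin, R.L. and L.A. Wolsey (1993), "Valid inequalities and projecting the multicommodity extended formulation for uncapacitated fixed charge network flow problems", *European Journal of Operational Research* 71, pp. 95–109.

[13] Wolsey, L.A. (1989), "Uncapacitated lot-sizing problems with start-up costs", *Operations Research* 37, pp. 741–747.
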